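\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
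\newcommand{\RPP}{\left]0,+\infty\right[}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\title[Forward-Douglas--Rachford-half-forward splitting without lifting]
{Forward-Douglas--Rachford-half-forward splitting without lifting:
existence and impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 47H09, 65K05, 65K15, 90C25}

\begin{document}

\begin{abstract}
We consider the sum of two maximally monotone operators, a
monotone-Lipschitzian operator, and a cocoercive operator. Splitting
methods that carry a single vector between iterations are known when
one of the set-valued terms is the normal cone to a vector subspace. We
construct such a method when this term is the subdifferential of any
proper lower semicontinuous convex function or, more generally, an
angle-bounded operator. An iteration uses one resolvent, two proximity
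steps, two evaluations of the Lipschitzian operator, and one of the
cocoercive operator. The iterates converge in finite dimension with no
further assumption. An anchored version with the same cost and memory
converges strongly in every Hilbert space, and its residual has the
optimal order $1/n$. Conversely, we prove that no one-vector fixed-point
splitting converges for all pairs of maximally monotone operators,
however many evaluations it makes per iteration. The minimal lifting is
therefore one for subdifferentials and two for general monotone
operators.
\par\bigskip
\noindent\textbf{Keywords.} {\it Operator splitting, minimal lifting,
partial inverse, angle-bounded operator, Halpern iteration.}
\end{abstract}

\maketitle

\section{Introduction}

We ask how much a splitting algorithm has to remember in order to solve
the following inclusion.

\begin{pro}\label{prob:main}
In a real Hilbert space $\HH$, we are given maximally monotone operators
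$A$ and $M$, a monotone $L$-Lipschitzian operator $B\colon\HH\to\HH$,
and a $\beta$-cocoercive operator $C\colon\HH\to\HH$, where $L$ and
$\beta$ lie in $\RPP$. We want to
\begin{equation}\label{e:main}
\text{find}\quad x\in\HH\quad\text{such that}\quad
0\in Ax+Bx+Cx+Mx.
\end{equation}
The set $Z$ of solutions is assumed to be nonempty.
\end{pro}

The methods of interest use $A$ and $M$ through their resolvents and
evaluate $B$ and $C$ directly. In the terminology of Ryu \cite{Ryu}, a
method has \emph{lifting} $\ell$ if it passes $\ell$ vectors of $\HH$
from one iteration to the next. It is \emph{without lifting} if
$\ell=1$.

Several cases of Problem~\ref{prob:main} can be solved without lifting.
If $B=0$, one can use the method of Davis and Yin \cite{DY}, which
contains Douglas--Rachford splitting \cite{LM}. If $M=0$, one can use
forward-backward-half forward splitting \cite{BD}, which contains
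Tseng's method \cite{Tseng}. If $M$ is the normal cone $N_V$ to a closed
vector subspace, one can use the forward-partial inverse-half-forward
method of Brice\~no-Arias, Chen, Rold\'an, and Tang \cite{BCRT}, which
extends \cite{Spingarn,BA}. Its primal variable lies in $V$ and its dual
variable lies in $V^\bot$, so the two fit in one vector. The authors of
\cite{BCRT} stress that this avoids the auxiliary variables of product
space methods. Their construction relies on the partial inverse and on
the linearity of the projector onto $V$.

For general $M$, the available methods store more. Primal-dual methods
\cite{CP,BD} add a dual variable, and the reflected methods of
\cite{RV,RT} keep a past value of $B$. The theory of minimal lifting in
\cite{Ryu,MT,MBG,ACGN} gives convergent methods for resolvents and
cocoercive forward steps. The scheme of \cite{AMTT} for Lipschitzian
terms, generalized in \cite{DTT}, involves at least three resolvents and
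carries at least two vectors.

The closest work is that of Ryu and V\~u \cite{RV}, who set out to
combine the methods of Douglas--Rachford and Tseng. For $C=0$ they
studied the one-vector recurrence
\begin{equation}\label{e:FDRF}
p_n=J_{\gamma A}z_n,\quad
x_n=J_{\gamma M}(2p_n-z_n-\gamma Bp_n),\quad
z_{n+1}=z_n+x_n-p_n+\gamma(Bp_n-Bx_n).
\end{equation}
They proved that it converges if $A$ is cocoercive, or if $A=N_V$ and
$B=P_V\circ B\circ P_V$. They also showed that it can diverge, even for
$M=N_{\{0\}}$ \cite[Theorems~4.1 and~4.2]{RV}. This leaves open whether
some other one-vector method works, and whether the vector subspace of
\cite{BCRT} can be replaced by a general convex constraint.

We answer both questions.
\begin{enumerate}
\item \emph{The subspace can be replaced by any convex function.} For
$M=\partial f$, and more generally for angle-bounded $M$, we give a
fixed-point iteration without lifting that converges in every
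finite-dimensional space. As in \cite{BCRT}, it evaluates $C$ once, $B$
twice, and the resolvent of $A$ once. Two proximity steps replace the
three projections onto $V$. An anchored version converges strongly in
every Hilbert space, with residual $O(1/n)$ (Theorem~\ref{teo:main}).
\item \emph{It cannot be replaced by an arbitrary monotone operator.}
Every fixed-point splitting without lifting fails on some affine
instance of Problem~\ref{prob:main} in the plane, whatever its
step-sizes and its number of evaluations (Theorem~\ref{teo:no}).
\end{enumerate}

The method imitates the Davis--Yin iteration for the triple $(A+B,M,C)$.
Since the resolvent of $A+B$ is unavailable, we must predict the next
point at which $B$ will be evaluated. Such predictions are usually
extrapolated from stored iterates. We show that a second proximity step
can be used instead (Lemma~\ref{l:pred}). The resulting error is
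controlled by the decrease of the residual rather than by its size, and
this takes the place of Fej\'er monotonicity in the analysis.

Section~\ref{sec:pre} contains notation and auxiliary results. The
algorithm is stated and analyzed in Section~\ref{sec:main}, and the
impossibility theorem is proved in Section~\ref{sec:no}.
Section~\ref{sec:app} treats composite primal-dual inclusions and
variational inequalities.

\section{Notation and preliminaries}\label{sec:pre}

We follow the notation of \cite{BC}. In particular, $J_A=(\id+A)^{-1}$,
and $\gra A$ and $\zer A$ are the graph and the set of zeros of $A$. The
class of proper lower semicontinuous convex functions is
$\Gamma_0(\HH)$, and $\prox_f=J_{\partial f}$. The projector onto a
nonempty closed convex set $K$ is $P_K$, and its normal cone is $N_K$.
For a sequence $(v_n)_{n\in\N}$ we write $\Delta v_n=v_{n+1}-v_n$.

Let $\kappa\ge1$. A monotone operator $M$ is
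\emph{$\kappa$-angle-bounded} \cite{BB} if, for all $(x,a)$, $(x',a')$,
and $(x'',a'')$ in $\gra M$,
\begin{equation}\label{e:angle}
\scal{a-a'}{x'-x''}\le\kappa\scal{a-a''}{x-x''}.
\end{equation}
For $\kappa=1$ this is $3$-cyclic monotonicity, so $\partial f$ is
$1$-angle-bounded for every $f\in\Gamma_0(\HH)$. Strongly monotone
Lipschitzian operators are angle-bounded, and \eqref{e:angle} is
preserved by sums and positive multiples. A nonzero skew operator is not
angle-bounded.

We need the following case of Wittmann's theorem \cite{Wittmann} on
Halpern's iteration \cite{Halpern}.

\begin{prop}[{\cite[Theorem~30.1]{BC}}]\label{p:halpern}
Let $T\colon\HH\to\HH$ be nonexpansive with $\Fix T\ne\varnothing$. Let
$(\alpha_n)_{n\in\N}$ be a sequence in $]0,1[$ that decreases to $0$ and
is not summable. Then every sequence satisfying
$v_{n+1}=(1-\alpha_n)Tv_n$ converges strongly to $P_{\Fix T}0$.
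\end{prop}

The next lemma is essentially the averagedness estimate of \cite{DY},
with the term coming from $M$ retained. Recall that $A+B$ is maximally
monotone \cite[Corollary~25.5]{BC}.

\begin{lem}\label{l:DY}
In the setting of Problem~\ref{prob:main}, let
$\gamma\in\left]0,2\beta\right[$ and set $\theta=1-\gamma/(2\beta)$. For
$u\in\HH$ define
\begin{equation}\label{e:F}
p=J_{\gamma(A+B)}u,\quad c=\gamma Cp,\quad x=J_{\gamma M}(2p-u-c),\quad
a=2p-u-c-x,\quad Fu=r=p-x.
\end{equation}
Then $a\in\gamma Mx$, $r/\gamma\in(A+B+C)p+Mx$, and
$J_{\gamma(A+B)}(\zer F)=Z$. Given two points $u$ and $u'$, write
$\Delta u=u'-u$, $\Delta r=r'-r$, and so on, and set
\begin{equation}\label{e:G}
G=\|\Delta r\|^2-2\scal{\Delta r}{\Delta c}
+\frac{2\beta}{\gamma}\|\Delta c\|^2+2\scal{\Delta x}{\Delta a}.
\end{equation}
Then
\begin{equation}\label{e:DY}
\|\Delta u-\Delta r\|^2+G\le\|\Delta u\|^2,\qquad
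\theta\|\Delta r\|^2\le G,\qquad
\|\Delta r-\Delta c\|^2+4\scal{\Delta x}{\Delta a}\le2G.
\end{equation}
\end{lem}

\begin{proof}
Set $g=u-p\in\gamma(A+B)p$. We have $a\in\gamma Mx$ and $r=g+c+a$. This
gives the inclusion for $r/\gamma$ and shows that $p\in Z$ if $Fu=0$.
Conversely, let $p\in Z$ and choose $g\in\gamma(A+B)p$ with
$-g-\gamma Cp\in\gamma Mp$. Then $J_{\gamma(A+B)}(p+g)=p$ and
$F(p+g)=0$.

Next, $u-r=x+g$, and the two expressions for $r$ give
\begin{align*}
\scal{\Delta r}{\Delta u-\Delta r}
&=\scal{\Delta g+\Delta c+\Delta a}{\Delta x}
+\scal{\Delta p-\Delta x}{\Delta g}\\
&=\scal{\Delta p}{\Delta g}+\scal{\Delta p-\Delta r}{\Delta c}
+\scal{\Delta x}{\Delta a}\\
&\ge\frac{\beta}{\gamma}\|\Delta c\|^2-\scal{\Delta r}{\Delta c}
+\scal{\Delta x}{\Delta a}.
\end{align*}
This is the first inequality in \eqref{e:DY}. The other two follow from
$\scal{\Delta x}{\Delta a}\ge0$, together with Young's inequality and
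$2\beta/\gamma>1$, respectively.
\end{proof}

We now give the two new tools. The first concerns three consecutive
points on the graph of $M$. If $x-a$ advances by about $d$ at both steps
and the monotonicity inequalities are nearly tight, then one resolvent
predicts the third point from the second point and $d$ alone.

\begin{lem}\label{l:pred}
Let $M$ be maximally monotone and $\kappa$-angle-bounded, let
$(x_j,a_j)\in\gra M$ for $j\in\{0,1,2\}$, and let $d\in\HH$. Then
\begin{equation}\label{e:pred}
\|x_2-J_M(x_1+a_1+d)\|^2\le\kappa\sum_{j=0}^1
\Big(\|\Delta x_j-\Delta a_j-d\|^2+4\scal{\Delta x_j}{\Delta a_j}\Big).
\end{equation}
\end{lem}

\begin{proof}
Set $x'=J_M(x_1+a_1+d)$, $a'=x_1+a_1+d-x'\in Mx'$, and $E=x_2-x'$. Set
also
\[
\eta_j=\Delta x_j-\Delta a_j-d,\quad S=\eta_1-\eta_0,\quad
Q=\Delta a_1-\Delta a_0,\quad
\sigma=\sum_{j=0}^1\scal{\Delta x_j}{\Delta a_j}.
\]
The sum in \eqref{e:pred} is $W=\|\eta_0\|^2+\|\eta_1\|^2+4\sigma$.
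Since $\Delta x_1-\Delta x_0=Q+S$,
\[
\Sigma:=\scal{x_2-x_0}{a_2-a_0}=2\sigma-\|Q\|^2-\scal{S}{Q}
\le2\sigma+\frac{\|S\|^2}{4}\le\frac W2.
\]
By \eqref{e:angle} we have $\scal{a'-a_0}{E}\le\kappa\Sigma$, and
$a'-a_0=E-\eta_1-Q$. Hence
\begin{align*}
\|E\|^2&\le\scal{\eta_1}{E}+\scal{Q}{E-S}-\|Q\|^2+2\sigma
+(\kappa-1)\Sigma\\
&\le\scal{\eta_1}{E}+\frac{\|E-S\|^2}{4}+2\sigma+\frac{\kappa-1}{2}W.
\end{align*}
Multiplying by $4$ and expanding, we obtain
\[
3\|E\|^2\le2\scal{\eta_0+\eta_1}{E}+\|\eta_1-\eta_0\|^2+8\sigma
+2(\kappa-1)W\le\|E\|^2+2\kappa W,
\]
by Young's inequality and the parallelogram identity.
\end{proof}

The second tool concerns averaged iterations whose errors are dominated
by the decrease of the residual. The hypothesis gives only square
summability directly. In finite dimension we show that the errors are in
fact summable.

\begin{prop}\label{p:err}
Let $\theta\in\left]0,1\right]$ and let $F\colon\HH\to\HH$ satisfy
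$\zer F\ne\varnothing$ and
\begin{equation}\label{e:avg}
(\forall u,u'\in\HH)\quad
\|(u-Fu)-(u'-Fu')\|^2\le\|u-u'\|^2-\theta\|Fu-Fu'\|^2.
\end{equation}
Let $u_{n+1}=u_n-r_n+e_n$, where $r_n=Fu_n$. Suppose that there exist
$\Gamma\ge1$ and a nonincreasing sequence $(\varphi_n)_{n\in\N}$ such
that, for every $n\in\N$,
\begin{equation}\label{e:hyp}
\frac{\varphi_{n+1}}{2}\le\|r_n\|\le\varphi_n\qquad\text{and}\qquad
\big(\|e_n\|+\|\Delta r_n\|\big)^2
\le\Gamma^2(\varphi_n^2-\varphi_{n+1}^2).
\end{equation}
Then the following hold.
\begin{enumerate}
\item $\varphi_n\to0$.
\item Suppose that, for some $\mu$ and $\varepsilon$ in $\RPP$,
\begin{equation}\label{e:EB}
\|Fu\|\le\varepsilon\quad\Rightarrow\quad\dist(u,\zer F)\le\mu\|Fu\|.
\end{equation}
Then $(u_n)_{n\in\N}$ converges $R$-linearly to a point of $\zer F$.
\item If $\HH$ is finite-dimensional, then $\sum_n\|e_n\|<+\infty$ and
$(u_n)_{n\in\N}$ converges to a point of $\zer F$.
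\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{e:avg}, $F$ is monotone and continuous.

(i): Let $\overline u\in\zer F$ and $n\in\N$. By \eqref{e:avg} and the
triangle inequality, the quantity
$(\|u_m-\overline u\|^2+\theta\sum_{j=n}^{m-1}\|r_j\|^2)^{1/2}$
increases by at most $\|e_m\|$ when $m\ge n$ is replaced by $m+1$. Add
up $N\ge1$ such steps and use \eqref{e:hyp} and the Cauchy--Schwarz
inequality. This gives
\begin{equation}\label{e:block}
\frac{\sqrt\theta}{2}\varphi_{n+N}\le\frac{\dist(u_n,\zer F)}{\sqrt N}
+\Gamma\sqrt{\varphi_n^2-\varphi_{n+N}^2}.
\end{equation}
Letting $N\to+\infty$ and then $n\to+\infty$ proves the claim.

(ii): Fix $N\ge16\mu^2/\theta$. For large $n$ we have
$\dist(u_n,\zer F)\le\mu\varphi_n$. Squaring \eqref{e:block} then gives
$(2\Gamma^2+\theta/4)\varphi_{n+N}^2\le(2\Gamma^2+\theta/8)\varphi_n^2$,
so $\varphi_n$ decays geometrically. It remains to note that
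$\|\Delta u_n\|\le(1+\Gamma)\varphi_n$.

(iii): It suffices to prove that $\sum_n\|e_n\|<+\infty$. Indeed,
$\|u_{n+1}-\overline u\|\le\|u_n-\overline u\|+\|e_n\|$ then shows that
$\|u_n-\overline u\|$ converges for every $\overline u\in\zer F$, and
every cluster point is a zero by (i). Set $\nu=\dim\HH$. After a
translation, $F0=0$. We may assume that every $\varphi_n$ is positive,
since otherwise $e_n=0$ eventually.

\emph{Step 1: levels.} For $k\in\N$ set $\varepsilon_k=2^{-k}\varphi_0$,
and let $n_k$ be the first index with $\varphi_{n_k}\le\varepsilon_k$.
Define
\[
I_k=\{n_k,\ldots,n_{k+1}-1\},\quad N_k=n_{k+1}-n_k,\quad
\rho_k=\sqrt{N_k}\,\varepsilon_k,\quad
R_k=\|u_0\|+\varphi_0+\Gamma\sum_{j=0}^k\rho_j.
\]
By \eqref{e:hyp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:level}
\sum_{n\in I_k}\big(\|e_n\|+\|\Delta r_n\|\big)\le\Gamma\rho_k\le R_k.
\end{equation}
Hence $\|u_n\|\le R_k$ for $n\le n_{k+1}$, and it is enough to show that
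$(R_k)_{k\in\N}$ is bounded. As $R_{k-1}/R_k=1-\Gamma\rho_k/R_k$, this
holds if $\sum_k\rho_k/R_k<+\infty$. For $t\in\left]0,1\right]$ set
\[
\mathbb K(t)=\{k\in\N\mid\rho_k\ge tR_k\},\qquad
J(t)=\big\lceil\log_2(2^{20}\Gamma\nu/t^3)\big\rceil.
\]
We have $\sum_k\rho_k/R_k=\int_0^1\operatorname{card}\mathbb K(t)\,dt$,
and $J$ is integrable. So it suffices to prove
\begin{equation}\label{e:count}
\operatorname{card}\mathbb K(t)\le(2\nu+1)J(t).
\end{equation}
Fix $t$ and write $J=J(t)$.

\emph{Step 2: long displacements.} Let $k\in\mathbb K(t)$ with $k\ge J$.
Then $\sqrt{N_k}\ge2^kt\ge64\Gamma$. Thus
$l=\lfloor\sqrt{N_k}/(32\Gamma)\rfloor$ satisfies $l\ge2$ and
$l\ge\sqrt{N_k}/(64\Gamma)$. Choose in $I_k$ at least $N_k/(2l)$
disjoint windows of $l$ consecutive indices. Call a window \emph{good}
if the sum of $\|e_n\|+\|\Delta r_n\|$ over it is at most
$\varepsilon_k/8$. By \eqref{e:level}, at most
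$8\Gamma\sqrt{N_k}\le N_k/(4l)$ windows are not good, so at least
$N_k/(4l)$ are good.

Let $\{n,\ldots,n+l-1\}$ be a good window. Since $n+1\in I_k$, we have
$\|r_n\|\ge\varepsilon_k/4$. For each $m$ in the window, $r_m-e_m$ is
within $\varepsilon_k/8$ of $r_n$. Therefore
\begin{equation}\label{e:long}
\|u_n-u_{n+l}\|\ge\frac{l\varepsilon_k}{8}\ge\frac{tR_k}{2^9\Gamma}.
\end{equation}
Let $\mathcal S_k$ be the family of the unit vectors
$(u_n-u_{n+l})/\|u_n-u_{n+l}\|$, indexed by the good windows.

\emph{Step 3: near orthogonality.} Let $k'\in\mathbb K(t)$ with
$k'\ge k+J$, and let $v=u_m$ with $n_{k'}\le m\le n_{k'+1}$. Then
$\|v\|\le R_{k'}$ and $\|Fv\|\le\varepsilon_{k'}$. For $n\in I_k$,
monotonicity of $F$ gives
\begin{equation}\label{e:polar}
\scal{r_n}{v}\le\scal{r_n}{u_n}+2\varepsilon_{k'}R_{k'}
\qquad\text{and}\qquad\scal{r_n}{u_n}\ge0.
\end{equation}
Moreover, $u_n-r_n=u_{n+1}-e_n$ yields
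\[
2\scal{r_n}{u_n}\le\|u_n\|^2-\|u_{n+1}\|^2+\varepsilon_k^2+2R_k\|e_n\|.
\]
Using \eqref{e:level}, we obtain
$2\sum_{n\in I_k}\scal{r_n}{u_n}\le4R_k^2$ and
$\|\sum_{n\in I_k}r_n\|\le3R_k$. Combining these bounds with
\eqref{e:polar} and the identity $|\xi|=2\max\{\xi,0\}-\xi$, we get
\[
\sum_{n\in I_k}|\scal{r_n-e_n}{v}|
\le8R_kR_{k'}+4N_k\varepsilon_{k'}R_{k'}.
\]
By Step~2, the mean of $|\scal{s}{v}|$ over $s\in\mathcal S_k$ is at
most $32/(N_k\varepsilon_k)$ times this sum. Since
$R_k/(N_k\varepsilon_k)=R_k\varepsilon_k/\rho_k^2\le2^{-k}/t^2$, this
mean is at most
\[
2^8R_{k'}\big(2^{-k}t^{-2}+2^{k-k'}\big)\le2^{9-J}t^{-2}R_{k'}.
\]
Apply this to the two endpoints of a good window of $I_{k'}$, and use
\eqref{e:long} at level $k'$. For every $s'\in\mathcal S_{k'}$, the mean
of $|\scal{s}{s'}|$ over $s\in\mathcal S_k$ is then at most
$2^{19-J}\Gamma t^{-3}\le1/(2\nu)$.

\emph{Step 4: counting.} Let $\Pi_k$ be the mean of the rank-one
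projectors $\scal{s}{\cdot}s$ over $s\in\mathcal S_k$. Then
$\tr\Pi_k=1$ and $\tr\Pi_k^2\le1$. For $k$ and $k'$ as in Step~3, we
have $\tr(\Pi_k\Pi_{k'})\le1/(2\nu)$. Take $j$ distinct elements of
$\mathbb K(t)\cap[J,+\infty[$ that are congruent modulo $J$, and let
$\Pi$ be the sum of the corresponding operators. Then
\[
j^2=(\tr\Pi)^2\le\nu\tr\Pi^2\le\nu j+\frac{j^2}{2}.
\]
Hence $j\le2\nu$, which proves \eqref{e:count}.
\end{proof}

\section{Main result}\label{sec:main}

Here is the method. Only $z_n$ is passed from one iteration to the next.

\begin{algo}\label{algo:main}
In the setting of Problem~\ref{prob:main}, choose $z_0\in\HH$,
$\gamma\in\RPP$, and a sequence $(\alpha_n)_{n\in\N}$ in $[0,1[$.
Iterate
\begin{equation}\label{e:algo}
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&p_n=J_{\gamma A}z_n\\
&w_n=2p_n-z_n-\gamma(B+C)p_n\\
&x_n=J_{\gamma M}w_n\\
&d_n=(1-\alpha_n)(x_n-p_n)-\alpha_n(z_n+\gamma Bp_n)\\
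&y_n=p_n+J_{\gamma M}(w_n+d_n)-x_n\\
&z_{n+1}=z_n+d_n+\gamma(Bp_n-By_n).
\end{aligned}
\right.
\end{equation}
\end{algo}

For $\alpha_n\equiv0$ this is a fixed-point iteration. Positive values
of $\alpha_n$ anchor it at the origin, which requires no storage.

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{prob:main}, suppose that $M$ is
$\kappa$-angle-bounded and that
\begin{equation}\label{e:step}
0<\gamma\le\frac{2\beta}{1+32\sqrt\kappa\,\beta L}.
\end{equation}
Consider the sequences of Algorithm~\ref{algo:main}, let $F$ be as in
\eqref{e:F}, and set
\[
u_n=z_n+\gamma Bp_n\qquad\text{and}\qquad r_n=p_n-x_n.
\]
Then $r_n/\gamma\in(A+B+C)p_n+Mx_n$, and the following hold.
\begin{enumerate}
\item Let $\alpha_n\equiv0$. Then $r_n\to0$. If $\HH$ is
finite-dimensional, then $(z_n)_{n\in\N}$ converges, and
$(p_n)_{n\in\N}$ and $(x_n)_{n\in\N}$ converge to the same point of $Z$.
If $F$ satisfies \eqref{e:EB}, the same is true in any dimension and the
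convergence is $R$-linear.
\item Let $\alpha_n=1/(n+100)$, and set $\overline u=P_{\zer F}0$. Then
$(z_n)_{n\in\N}$ converges strongly, $(p_n)_{n\in\N}$ and
$(x_n)_{n\in\N}$ converge strongly to $J_{\gamma(A+B)}\overline u\in Z$,
and
\begin{equation}\label{e:rate}
(\forall n\in\N)\quad
\|r_n\|\le\frac{4\|\overline u\|+2\|u_0\|+198\|r_0\|}{n+99}.
\end{equation}
\end{enumerate}
\end{teo}

\begin{proof}
Set $\theta=1-\gamma/(2\beta)$, so that \eqref{e:step} reads
$\gamma L\sqrt\kappa\le\theta/16$. Since $u_n-p_n\in\gamma(A+B)p_n$, we
have $p_n=J_{\gamma(A+B)}u_n$. Set $c_n=\gamma Cp_n$ and $a_n=w_n-x_n$.
Then $w_n=2p_n-u_n-c_n$, so $p_n$, $c_n$, $x_n$, $a_n$, and $r_n$ are
the quantities \eqref{e:F} attached to $u_n$. In particular $r_n=Fu_n$,
and the inclusion for $r_n/\gamma$ follows from Lemma~\ref{l:DY}.
Moreover,
\begin{equation}\label{e:hidden}
u_{n+1}=u_n+d_n+e_n=(1-\alpha_n)(u_n-r_n)+e_n,
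\quad\text{where}\quad e_n=\gamma(Bp_{n+1}-By_n).
\end{equation}
The vectors $z_n$, $p_n$, and $x_n$ are Lipschitzian functions of $u_n$.
It is therefore enough to prove the convergence statements for
$(u_n)_{n\in\N}$.

Let $G_n$ be the quantity \eqref{e:G} for the pair $(u_n,u_{n+1})$, and
set
\[
D_n=G_n-2\scal{\Delta r_n}{e_n},\qquad
\epsilon_n=\frac{\|e_n\|}{\sqrt\theta},\qquad
h_n=\epsilon_n+\sqrt{2G_n},\qquad q_n=d_n+r_n.
\]
From \eqref{e:DY} and \eqref{e:hidden} we get
\begin{gather}
\|\Delta r_n\|^2+D_n\le2\scal{\Delta r_n}{d_n},\label{e:basic}\\
D_n\ge G_n-2\epsilon_n\sqrt{G_n}
\ge\max\Big\{-\epsilon_n^2,\;
\frac{h_n^2}{2}-(1+\sqrt2)h_n\epsilon_n\Big\}.\label{e:Dlow}
\end{gather}
Resolvents are nonexpansive, so
\[
\|e_n\|\le\gamma L\big(\|\Delta p_n\|+\|y_n-p_n\|\big)
\le\frac{\theta}{16}\big(2\|d_n\|+\|e_n\|\big).
\]
Together with $G_n\le\|d_n+e_n\|^2$, this gives the rough bounds
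\begin{equation}\label{e:rough}
\|e_n\|\le\epsilon_n\le\frac{\|d_n\|}{7}\qquad\text{and}\qquad
h_n\le2\|d_n\|.
\end{equation}

Set $h_{-1}=3\|d_0\|$, $\delta_0=0$, and $\delta_n=\|q_n-q_{n-1}\|$ for
$n\ge1$. Both parts of the theorem rest on the estimate
\begin{equation}\label{e:key}
(\forall n\in\N)\quad16D_n\ge2h_n^2-h_{n-1}^2-3h_n\delta_n.
\end{equation}
For $n=0$ it follows from \eqref{e:Dlow} and \eqref{e:rough}, because
the right-hand side is at most $-\|d_0\|^2$. Let $n\ge1$. The identity
$x_j-a_j=u_j-2r_j+c_j$ and \eqref{e:hidden} give
\begin{align*}
\Delta x_n-\Delta a_n-d_n
&=(e_n-\Delta r_n+\Delta c_n)-\Delta r_n,\\
\Delta x_{n-1}-\Delta a_{n-1}-d_n
&=(e_{n-1}-\Delta r_{n-1}+\Delta c_{n-1})+q_{n-1}-q_n.
\end{align*}
By \eqref{e:DY} and Minkowski's inequality,
\[
(\forall j\in\N)\quad
\|e_j-\Delta r_j+\Delta c_j\|^2+4\scal{\Delta x_j}{\Delta a_j}\le h_j^2.
\]
Apply Lemma~\ref{l:pred} to $\gamma M$, the points of indices $n-1$,
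$n$, $n+1$, and $d=d_n$. Using Minkowski's inequality again, we obtain
\[
\|x_{n+1}-J_{\gamma M}(w_n+d_n)\|
\le\sqrt\kappa\Big(\sqrt{h_n^2+h_{n-1}^2}+\|\Delta r_n\|+\delta_n\Big).
\]
Now $p_{n+1}-y_n=\Delta r_n+x_{n+1}-J_{\gamma M}(w_n+d_n)$, and
$2\sqrt\theta\|\Delta r_n\|\le\sqrt2h_n$. Therefore
\[
16\epsilon_n\le\sqrt2h_n+\sqrt{h_n^2+h_{n-1}^2}+\delta_n.
\]
Since $2\sqrt2\,h_n(h_n^2+h_{n-1}^2)^{1/2}\le3h_n^2+h_{n-1}^2$, it
follows that
\[
16(1+\sqrt2)h_n\epsilon_n
\le\frac{1+\sqrt2}{2\sqrt2}\big(7h_n^2+h_{n-1}^2\big)
+(1+\sqrt2)h_n\delta_n
\le6h_n^2+h_{n-1}^2+3h_n\delta_n.
\]
Inserting this into \eqref{e:Dlow} proves \eqref{e:key}.

(i): Here $d_n=-r_n$ and $\delta_n=0$, so \eqref{e:basic} becomes
$\|r_{n+1}\|^2\le\|r_n\|^2-D_n$. Set
$\varphi_n=(\|r_n\|^2+h_{n-1}^2/16)^{1/2}$. By \eqref{e:key},
\[
\varphi_{n+1}^2+\frac{h_n^2}{16}\le\varphi_n^2.
\]
By \eqref{e:Dlow} and \eqref{e:rough},
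$\varphi_{n+1}^2\le(1+\frac1{49}+\frac14)\|r_n\|^2$. Finally,
$\|e_n\|+\|\Delta r_n\|\le h_n/\sqrt\theta$. Thus \eqref{e:hyp} holds
with $\Gamma=4/\sqrt\theta$, while \eqref{e:avg} follows from
\eqref{e:DY}. Proposition~\ref{p:err} gives all the assertions.

(ii): Set $t_n=n+99$, so that $\alpha_n=1/t_{n+1}$. We use the standard
potential for Halpern's iteration \cite{Dia,Lieder},
\[
V_n=2t_n\scal{r_n}{u_n}+t_n(t_n-1)\|r_n\|^2.
\]
By \eqref{e:DY}, $2\scal{r_n}{u_n-\overline u}\ge\|r_n\|^2$, and hence
\begin{equation}\label{e:Vlow}
V_n\ge t_n^2\|r_n\|^2-2t_n\|r_n\|\,\|\overline u\|\ge-\|\overline u\|^2.
\end{equation}
The relations $t_{n+1}d_n=-u_n-t_nr_n$ and $t_nd_n=e_n-u_{n+1}-t_nr_n$
give
\[
2t_nt_{n+1}\scal{\Delta r_n}{d_n}
=V_n-V_{n+1}+t_nt_{n+1}\|\Delta r_n\|^2+2t_{n+1}\scal{r_{n+1}}{e_n}.
\]
Thus \eqref{e:basic} yields
\begin{equation}\label{e:Vstep}
V_{n+1}+t_nt_{n+1}D_n\le V_n+2t_{n+1}\|r_{n+1}\|h_n.
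\end{equation}

Fix $N\in\N$ and set
\[
R=\|u_0\|+t_0\|r_0\|,\qquad
\Lambda=\max\big\{R,\,t_1\|r_1\|,\ldots,t_N\|r_N\|\big\}.
\]
We first bound $\delta_n$. We have $t_{n+1}q_n=r_n-u_n$, so
$t_1\|q_0\|\le\Lambda$, and \eqref{e:hidden} gives
\begin{equation}\label{e:q}
(\forall n\ge1)\quad t_{n+1}q_n=t_{n-1}q_{n-1}+r_n-e_{n-1}.
\end{equation}
Let $1\le n\le N$ and suppose that $t_n\|q_{n-1}\|\le3\Lambda/2$. By
\eqref{e:rough},
\[
t_n\|e_{n-1}\|\le\frac{t_n\|r_{n-1}\|+t_n\|q_{n-1}\|}{7}
\le\frac\Lambda2,
\]
so $t_n\|r_n-e_{n-1}\|\le3\Lambda/2$. Then \eqref{e:q} gives
$t_{n+1}\|q_n\|\le3\Lambda/2$. By induction, these bounds hold for all
such $n$. Since \eqref{e:q} can be written as
$t_{n+1}(q_n-q_{n-1})=r_n-e_{n-1}-2q_{n-1}$, we obtain
$t_nt_{n+1}\delta_n\le9\Lambda/2$ for $n\le N$.

Combining this with \eqref{e:key} and \eqref{e:Vstep}, we get, for
$n<N$,
\[
V_{n+1}+\frac{t_nt_{n+1}}{16}\big(2h_n^2-h_{n-1}^2\big)
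\le V_n+3\Lambda h_n.
\]
Set $\omega_n=t_{n+1}(2t_n-t_{n+2})=(n+100)(n+97)$, so that
$\sum_n1/\omega_n\le1/97$. Note that $V_0\le R^2$ and
$t_0t_1h_{-1}^2\le9R^2$. Summation gives, for $m\le N$,
\begin{equation}\label{e:sum}
V_m\le\frac{25}{16}R^2
+\sum_{n=0}^{m-1}\Big(3\Lambda h_n-\frac{\omega_nh_n^2}{16}\Big)
\le\frac{25}{16}R^2+\sum_{n\in\N}\frac{36\Lambda^2}{\omega_n}
\le\frac{25}{16}R^2+\frac38\Lambda^2.
\end{equation}
By \eqref{e:Vlow},
$\frac58\Lambda^2\le\frac{25}{16}R^2+2\Lambda\|\overline u\|$. Hence
$\Lambda\le2R+4\|\overline u\|$. As $N$ is arbitrary, this proves
\eqref{e:rate}.

The first inequality in \eqref{e:sum}, together with \eqref{e:Vlow} and
$3\Lambda h_n\le\omega_nh_n^2/32+72\Lambda^2/\omega_n$, now shows that
$\sum_n\omega_nh_n^2<+\infty$. By the Cauchy--Schwarz inequality,
$\sum_n\|e_n\|<+\infty$. Define $v_0=u_0$ and
$v_{n+1}=(1-\alpha_n)(v_n-Fv_n)$. The operator $\id-F$ is nonexpansive,
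so $v_n\to\overline u$ by Proposition~\ref{p:halpern}. Finally,
\[
\|u_{n+1}-v_{n+1}\|\le(1-\alpha_n)\|u_n-v_n\|+\|e_n\|,
\]
which implies $u_n-v_n\to0$. Hence $u_n\to\overline u$.
\end{proof}

The case $\kappa=1$ extends the problem of \cite{BCRT} from the
indicator function of a subspace to any convex function.

\begin{cor}\label{cor:convex}
In the setting of Problem~\ref{prob:main}, let $\HH$ be
finite-dimensional and let $M=\partial f$ with $f\in\Gamma_0(\HH)$.
Choose $0<\gamma\le2\beta/(1+32\beta L)$ and $z_0\in\HH$, and iterate
\begin{equation}\label{e:convex}
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&p_n=J_{\gamma A}z_n\\
&w_n=2p_n-z_n-\gamma(B+C)p_n\\
&r_n=p_n-\prox_{\gamma f}w_n\\
&y_n=r_n+\prox_{\gamma f}(w_n-r_n)\\
&z_{n+1}=z_n-r_n+\gamma(Bp_n-By_n).
\end{aligned}
\right.
\end{equation}
Then $(p_n)_{n\in\N}$ converges to a zero of $A+B+C+\partial f$. The
convergence is $R$-linear if the graphs of $A$, $B$, $C$, and
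$\partial f$ are finite unions of polyhedra.
\end{cor}

\begin{proof}
The recurrence is \eqref{e:algo} with $\alpha_n\equiv0$, so
Theorem~\ref{teo:main}(i) applies. Under the last assumption, $\gra F$
is a finite union of polyhedra. Its inverse is then locally upper
Lipschitzian at $0$ by \cite[Proposition~1]{Robinson}, which is
\eqref{e:EB}.
\end{proof}

\begin{rem}\label{r:main}\leavevmode
\begin{enumerate}
\item If $B=0$, then \eqref{e:convex} is the method of \cite{DY}, and
letting $L\to0$ recovers the range $\gamma<2\beta$.
\item If $C=0$, then \eqref{e:convex} differs from \eqref{e:FDRF} only
in the point of the second evaluation of $B$. The two coincide when
$f=0$.
\item The order $1/n$ in \eqref{e:rate} cannot be improved uniformly in
the dimension by any deterministic method that evaluates one resolvent
of $A$ per iteration. This is already so for $B=C=M=0$ \cite{PR}.
\item In infinite dimension and without \eqref{e:EB}, we prove only
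$r_n\to0$ for $\alpha_n\equiv0$. We do not know whether the iterates
then converge weakly. Also, the step-size range \eqref{e:step} is
smaller than the one obtained in \cite{BCRT} for $M=N_V$. We have not
optimized its constant.
\end{enumerate}
\end{rem}

\section{The general monotone case}\label{sec:no}

We now show that the assumption on $M$ cannot simply be dropped,
whichever algorithm is used. The model is that of \cite{Ryu}, with
forward evaluations added and no restriction on the number of calls.

\begin{defi}\label{d:scheme}
Fix $L$ and $\beta$. A \emph{splitting without lifting} assigns to each
instance of Problem~\ref{prob:main} two maps $T,S\colon\HH\to\HH$ of the
form
\[
v_0=z,\qquad
v_j=O_j\Big(\sum_{i<j}\lambda_{ji}v_i\Big)\quad(1\le j\le N),\qquad
Tz=\sum_{i=0}^N\tau_iv_i,\qquad Sz=\sum_{i=0}^N\sigma_iv_i.
\]
Each $O_j$ is one of $J_{\gamma_jA}$, $J_{\gamma_jM}$, $B$, $C$, with
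$\gamma_j>0$. The integer $N$, the order of the calls, the step-sizes,
and the real coefficients may depend on $L$ and $\beta$ but not on the
instance. The splitting \emph{encodes} an instance if
$\Fix T\ne\varnothing$ and $S(\Fix T)\subset Z$. It \emph{solves} the
instance if, in addition, $(T^nz)_{n\in\N}$ converges for every
$z\in\HH$.
\end{defi}

The lower bounds of \cite{Ryu,MT,MBG} show that a state that is too
small cannot encode solutions. That argument is unavailable here, since
the Davis--Yin map with forward operator $B+C$ encodes every instance.
The obstruction lies in the dynamics. We identify $\R^2$ with $\CC$.

\begin{teo}\label{teo:no}
Consider a splitting without lifting that encodes every instance of
Problem~\ref{prob:main} on $\CC$ with affine operators. Then there is an
instance with $C=0$, with linear strongly monotone $A$, $B$, $M$, and
hence with $Z=\{0\}$, for which
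\[
Tz=tz\quad\text{and}\quad Sz=sz,\qquad\text{where}\quad
\re t>1\quad\text{and}\quad s\ne0.
\]
In particular, $\|ST^nz\|\to+\infty$ for every $z\ne0$. The same holds
if $T$ is replaced by $\id+\lambda(T-\id)$, for any $\lambda>0$.
\end{teo}

\begin{proof}
Let $\Omega$ be the set of all $(a,b,m)\in\CC^3$ with positive real
parts and $|b|<L$. For such a triple, consider the instance
\[
Ax=ax,\qquad Bx=bx-1,\qquad C=0,\qquad Mx=mx.
\]
Its only solution is $1/\zeta$, where $\zeta=a+b+m$. Let $\mathcal R$ be
the real algebra generated by $1$, $b$, and the fractions
$(1+\gamma_ja)^{-1}$ and $(1+\gamma_jm)^{-1}$. Its elements are
continuous and bounded on $\overline\Omega$. By induction on the calls,
\[
Tz=tz+t_0\qquad\text{and}\qquad Sz=sz+s_0,
\qquad\text{with}\quad t,t_0,s,s_0\in\mathcal R.
\]
If the constant term of $B$ is removed, these maps become $z\mapsto tz$
and $z\mapsto sz$.

If $s\equiv0$, encoding gives $s_0=1/\zeta$, which is unbounded on
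$\Omega$. So $s\not\equiv0$. If $t\equiv1$, then $\Fix T\ne\varnothing$
forces $T=\id$, and encoding gives $s\equiv0$. So $t\not\equiv1$. Where
$t\ne1$, the fixed point is $t_0/(1-t)$. Encoding therefore yields the
identity of rational functions
\begin{equation}\label{e:factor}
1-t=\zeta h,\qquad\text{where}\quad h=st_0+s_0(1-t)\in\mathcal R.
\end{equation}
The subset of $\Omega$ where $\re t>1$ is open, and $s\ne0$ on a dense
set. It thus suffices to rule out
\begin{equation}\label{e:pos}
\re(\zeta h)\ge0\quad\text{on }\overline\Omega.
\end{equation}

Assume \eqref{e:pos} and set $g(a,m)=h(a,-a-m,m)$. Let $a$ and $m$ be
purely imaginary with $|a+m|<L$. Take $\zeta=\mathrm i\omega$ in
\eqref{e:pos} and let the real number $\omega$ tend to $0$ from both
sides. This shows that $g(a,m)$ is real. As $g$ has real coefficients,
$g(a,m)=g(-a,-m)$ for these values, and hence identically. Write
$g=P/Q$, where $P$ is a polynomial and $Q$ is a product of factors
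$1+\gamma_ja$ and $1+\gamma_jm$. Then
\[
P(a,m)Q(-a,-m)=P(-a,-m)Q(a,m).
\]
The polynomials $Q(a,m)$ and $Q(-a,-m)$ are coprime, because all
$\gamma_j$ are positive. Hence $Q$ divides $P$, and $g$ is a polynomial.

Let $h_\infty(b)$ be the polynomial obtained by setting all the
fractions in $h$ to zero. Since $\zeta h$ is bounded on $\Omega$,
letting $a\to+\infty$ and then $m\to+\infty$ gives $h_\infty\equiv0$.
For each fixed $b$, the polynomial
$a\mapsto g(a,-a-b)=h(a,b,-a-b)$ thus tends to $0$ at infinity. Hence
$g\equiv0$.

Now $1-t$ is a nonzero polynomial in $b$, so it has a finite expansion
in powers of $\zeta$. By \eqref{e:factor} and $g\equiv0$, this expansion
is
\[
1-t=\sum_{j\ge k}g_j(a,m)\zeta^j,\qquad\text{with}\quad k\ge2
\quad\text{and}\quad g_k\not\equiv0.
\]
The rational functions $g_j$ have no poles at imaginary $(a,m)$. Choose
imaginary $a$ and $m$ with $|a+m|<L$ and $g_k(a,m)\ne0$. Since $k\ge2$,
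there exists $\phi\in\left]-\pi/2,\pi/2\right[$ such that
$\re(e^{\mathrm ik\phi}g_k(a,m))<0$. For
$\zeta=\varepsilon e^{\mathrm i\phi}$ and small $\varepsilon>0$, this
contradicts \eqref{e:pos}.
\end{proof}

\begin{cor}\label{cor:lift}
Fix $L$ and $\beta$, and allow any fixed number of evaluations per
iteration. For the finite-dimensional instances of
Problem~\ref{prob:main}, the following hold.
\begin{enumerate}
\item For each $\kappa\ge1$, a splitting without lifting solves all the
instances in which $M$ is $\kappa$-angle-bounded. In particular, one
solves all those in which $M$ is a subdifferential.
\item The minimal lifting needed to solve all instances is two.
\end{enumerate}
\end{cor}

\begin{proof}
(i): Take $Tz_n=z_{n+1}$ and $Sz_n=p_n$ in \eqref{e:algo}, with
$\alpha_n\equiv0$. By Theorem~\ref{teo:main}(i), every orbit converges,
and its limit is a fixed point because $T$ is continuous. The same
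theorem applied to constant orbits gives $S(\Fix T)\subset Z$.

(ii): Theorem~\ref{teo:no} excludes lifting one. Lifting two is attained
by applying the method of \cite{BD} in $\HH\oplus\HH$ to the system
$0\in Ax+Bx+Cx+v$, $0\in M^{-1}v-x$.
\end{proof}

\section{Applications}\label{sec:app}

We first replace the subspace in \cite[Problem~4.1]{BCRT} by a convex
function.

\begin{pro}\label{prob:PD}
Let $\mathsf H,\mathsf G_1,\ldots,\mathsf G_m$ be real Hilbert spaces
and let $\mathsf f\in\Gamma_0(\mathsf H)$. Set $\mathsf G_0=\mathsf H$.
For $0\le i\le m$, consider on $\mathsf G_i$ a maximally monotone
operator $\mathsf A_i$, a monotone $\nu_i$-Lipschitzian operator
$\mathsf B_i$, and a $\beta_i$-cocoercive operator $\mathsf C_i$, with
$\nu_i$ and $\beta_i$ in $\RPP$. For $1\le i\le m$, let
$\mathsf L_i\colon\mathsf H\to\mathsf G_i$ be linear and bounded.
Assuming that a solution exists, find
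$(\mathsf x,\mathsf v_1,\ldots,\mathsf v_m)$ such that
\[
\begin{cases}
0\in(\mathsf A_0+\mathsf B_0+\mathsf C_0)\mathsf x
+\sum_{i=1}^m\mathsf L_i^*\mathsf v_i+\partial\mathsf f(\mathsf x)\\
0\in(\mathsf A_i+\mathsf B_i+\mathsf C_i)\mathsf v_i
-\mathsf L_i\mathsf x\qquad(1\le i\le m).
\end{cases}
\]
\end{pro}

\begin{prop}\label{p:PD}
In the setting of Problem~\ref{prob:PD}, set
$\HH=\mathsf H\oplus\mathsf G_1\oplus\cdots\oplus\mathsf G_m$. For
$x=(\mathsf x,\mathsf v_1,\ldots,\mathsf v_m)\in\HH$ define
\begin{align*}
Ax&=\mathsf A_0\mathsf x\times\mathsf A_1\mathsf v_1\times\cdots\times
\mathsf A_m\mathsf v_m,\\
Bx&=\Big(\mathsf B_0\mathsf x+\sum_{i=1}^m\mathsf L_i^*\mathsf v_i,\;
\mathsf B_1\mathsf v_1-\mathsf L_1\mathsf x,\ldots,
\mathsf B_m\mathsf v_m-\mathsf L_m\mathsf x\Big),\\
Cx&=(\mathsf C_0\mathsf x,\mathsf C_1\mathsf v_1,\ldots,
\mathsf C_m\mathsf v_m),\\
Mx&=\partial\mathsf f(\mathsf x)\times\{0\}\times\cdots\times\{0\}.
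\end{align*}
Set $L=\max_i\nu_i+(\sum_{i=1}^m\|\mathsf L_i\|^2)^{1/2}$ and
$\beta=\min_i\beta_i$, and let $0<\gamma\le2\beta/(1+32\beta L)$. If
$\alpha_n=1/(n+100)$, the sequence $(p_n)_{n\in\N}$ of
Algorithm~\ref{algo:main} converges strongly to a solution of
Problem~\ref{prob:PD}, and \eqref{e:rate} holds. In finite dimension it
also converges to a solution for $\alpha_n\equiv0$.
\end{prop}

\begin{proof}
This is the product space construction of \cite{CP,BCRT}. The operator
$A$ is maximally monotone and $C$ is $\beta$-cocoercive. The operator
$B$ is the sum of a monotone diagonal operator and a skew operator of
norm at most $(\sum_i\|\mathsf L_i\|^2)^{1/2}$, so it is monotone and
$L$-Lipschitzian. The operator $M$ is the subdifferential of
$x\mapsto\mathsf f(\mathsf x)$. The zeros of $A+B+C+M$ are the solutions
of Problem~\ref{prob:PD}, and Theorem~\ref{teo:main} applies with
$\kappa=1$.
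\end{proof}

The resolvents of $A$ and $M$ act componentwise, so the method is fully
split. It carries no variable for $\mathsf f$, and it evaluates each
$\mathsf C_i$ once per iteration.

\begin{ejem}
Let $K_1$ and $K_2$ be closed convex subsets of $\R^N$ whose relative
interiors meet, and let $B$ be monotone and $L$-Lipschitzian. Suppose
that the variational inequality
\[
\text{find}\quad x\in K_1\cap K_2\quad\text{such that}\quad
(\forall y\in K_1\cap K_2)\quad\scal{Bx}{y-x}\ge0
\]
has a solution. This is Problem~\ref{prob:main} with $A=N_{K_1}$,
$M=N_{K_2}$, $C=0$, and arbitrarily large $\beta$. Let
$0<\gamma<1/(16L)$ and iterate
\[
\left\lfloor
\begin{aligned}
&\text{for }n=0,1,\ldots\\
&p_n=P_{K_1}z_n\\
&w_n=2p_n-z_n-\gamma Bp_n\\
&r_n=p_n-P_{K_2}w_n\\
&z_{n+1}=z_n-r_n+\gamma Bp_n-\gamma B\big(r_n+P_{K_2}(w_n-r_n)\big).
\end{aligned}
\right.
\]
By Corollary~\ref{cor:convex}, $(p_n)_{n\in\N}$ converges to a solution.
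The convergence is $R$-linear if the sets are polyhedra and $B$ is
affine. The method projects onto the two sets separately, carries one
vector, and requires neither set to be a subspace.
\end{ejem}

\begin{thebibliography}{99}

\bibitem{ACGN} A.~{\AA}kerman, E.~Chenchene, P.~Giselsson, and E.~Naldi,
\emph{Splitting the forward-backward algorithm: a full
characterization}, arXiv:2504.10999, 2025.

\bibitem{AMTT} F.~J. Arag\'on-Artacho, Y.~Malitsky, M.~K. Tam, and
D.~Torregrosa-Bel\'en, \emph{Distributed forward-backward methods for
ring networks}, Comput. Optim. Appl. 86 (2023).

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis
and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer,
2017.

\bibitem{BB} H.~Br\'ezis and F.~E. Browder, \emph{Nonlinear integral
equations and systems of Hammerstein type}, Adv. Math. 18 (1975).

\bibitem{BA} L.~M. Brice\~no-Arias, \emph{Forward-partial
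inverse-forward splitting for solving monotone inclusions}, J. Optim.
Theory Appl. 166 (2015).

\bibitem{BCRT} L.~M. Brice\~no-Arias, J.~Chen, F.~Rold\'an, and Y.~Tang,
\emph{Forward-partial inverse-half-forward splitting algorithm for
solving monotone inclusions}, Set-Valued Var. Anal. 30 (2022).

\bibitem{BD} L.~M. Brice\~no-Arias and D.~Davis,
\emph{Forward-backward-half forward algorithm for solving monotone
inclusions}, SIAM J. Optim. 28 (2018).

\bibitem{CP} P.~L. Combettes and J.-C. Pesquet, \emph{Primal-dual
splitting algorithm for solving inclusions with mixtures of composite,
Lipschitzian, and parallel-sum type monotone operators}, Set-Valued Var.
Anal. 20 (2012).

\bibitem{DTT} M.~N. Dao, M.~K. Tam, and T.~D. Truong, \emph{A general
approach to distributed operator splitting}, arXiv:2504.14987, 2025.

\bibitem{DY} D.~Davis and W.~Yin, \emph{A three-operator splitting
scheme and its optimization applications}, Set-Valued Var. Anal. 25
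(2017).

\bibitem{Dia} J.~Diakonikolas, \emph{Halpern iteration for near-optimal
and parameter-free monotone inclusion and strong solutions to
variational inequalities}, Proc. Conference on Learning Theory, 2020.

\bibitem{Halpern} B.~Halpern, \emph{Fixed points of nonexpanding maps},
Bull. Amer. Math. Soc. 73 (1967).

\bibitem{Lieder} F.~Lieder, \emph{On the convergence rate of the
Halpern-iteration}, Optim. Lett. 15 (2021).

\bibitem{LM} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for
the sum of two nonlinear operators}, SIAM J. Numer. Anal. 16 (1979).

\bibitem{MT} Y.~Malitsky and M.~K. Tam, \emph{Resolvent splitting for
sums of monotone operators with minimal lifting}, Math. Program. 201
(2023).

\bibitem{MBG} M.~Morin, S.~Banert, and P.~Giselsson, \emph{Frugal
splitting operators: representation, minimal lifting, and convergence},
SIAM J. Optim. 34 (2024).

\bibitem{PR} J.~Park and E.~K. Ryu, \emph{Exact optimal accelerated
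complexity for fixed-point iterations}, Proc. International Conference
on Machine Learning, 2022.

\bibitem{RT} J.~Rieger and M.~K. Tam,
\emph{Backward-forward-reflected-backward splitting for three operator
monotone inclusions}, Appl. Math. Comput. 381 (2020).

\bibitem{Robinson} S.~M. Robinson, \emph{Some continuity properties of
polyhedral multifunctions}, Math. Programming Stud. 14 (1981).

\bibitem{Ryu} E.~K. Ryu, \emph{Uniqueness of DRS as the 2 operator
resolvent-splitting and impossibility of 3 operator
resolvent-splitting}, Math. Program. 182 (2020).

\bibitem{RV} E.~K. Ryu and B.~C. V\~u, \emph{Finding the
forward-Douglas--Rachford-forward method}, J. Optim. Theory Appl. 184
(2020).

\bibitem{Spingarn} J.~E. Spingarn, \emph{Partial inverse of a monotone
operator}, Appl. Math. Optim. 10 (1983).

\bibitem{Tseng} P.~Tseng, \emph{A modified forward-backward splitting
method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000).

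\bibitem{Wittmann} R.~Wittmann, \emph{Approximation of fixed points of
nonexpansive mappings}, Arch. Math. 58 (1992).

\end{thebibliography}

\end{document}
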